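# On calibrated quasi-posteriors and their default priors under heavy contamination

Claude

*Autonomous unpublished manuscript*

## Abstract

Quasi-posteriors based on robust divergences resist outliers, but their credible sets generally have the wrong coverage. We show that the choice of score alone can remove this defect. We consider regular real-analytic models on a compact parameter set. The contamination may have any ratio below one, provided that it avoids a window around the true density and does not displace the global maximum of the expected score.

First, for bounded densities, we give an explicit proper score that ignores observations outside a window moving with the parameter. Its quasi-posterior is asymptotically calibrated without a learning rate or sandwich correction. It is also efficient among estimating functions that vanish outside that window.

Second, under a constant rank condition, we use Nash's method to construct, in any prescribed window, a smooth score satisfying the first three Bartlett identities. Its reference and moment matching priors are those of the uncontaminated likelihood. We characterize the windows in which such a score can also retain the probability matching priors of a given parameter. Its efficiency may be small for narrow windows, and is arbitrarily close to one for wide windows.

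For the multivariate normal model with covariance in a compact set, we verify the contamination conditions for sufficiently distant outliers and any ratio up to a given bound below $1/2$.

## 1 Introduction

Minimum divergence estimation is a standard approach to inference in the presence of outliers. Basu et al. (1998) introduced the density power divergence. Fujisawa and Eguchi (2008) showed that the $\gamma$-divergence has small bias under heavy contamination, as long as the outliers lie in the tail of the model. Roy et al. (2026) study the trade-off between robustness and efficiency in a large family of such divergences.

The Bayesian versions replace the log-likelihood by a sum of robust scores (Ghosh and Basu, 2016; Nakagawa and Hashimoto, 2020; Fujisawa et al., 2026). Additivity makes the update coherent (Bissiri et al., 2016). However, the posterior covariance is the inverse Hessian, while the sampling covariance has the sandwich form. A learning rate (Syring and Martin, 2019) cannot in general reconcile two matrices. Other corrections, such as those of Müller (2013), Giummolè et al. (2019) and Frazier et al. (2023), give up the fixed additive score, as do the disparity posteriors of Hooker and Vidyashankar (2014). For a scalar parameter one can integrate a rescaled estimating function (Ventura et al., 2010). For a vector parameter that function is usually not a gradient.

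This defect limits what a default prior can achieve. Nakagawa and Hashimoto (2021) showed that the reference and moment matching priors of the $\gamma$-posterior are approximately free of the contamination. They left open the construction of methods that are both robust and efficient under heavy contamination. Probability matching is a further difficulty: a smooth prior changes coverage only at order $n^{-1/2}$, whereas the coverage error of the $\gamma$-posterior is generally of order one.

This paper addresses both problems with a fixed additive score. We assume a regular real-analytic model on a compact parameter set. We also assume that the outliers are ignored near the true parameter and do not displace the global maximum of the expected score.

- For bounded densities, an explicit *water-filling score* satisfies the information identity. Its quasi-posterior is calibrated whatever the contamination ratio, and it attains the efficiency bound for its window (Theorems 1 and 2).
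- Under a constant rank condition, every window supports a smooth score satisfying three Bartlett identities, with some positive efficiency. The classical reference and moment matching priors remain valid. The classical probability matching priors of a given parameter can also be kept exactly when the window satisfies an explicit condition. The coverage error is then $o(n^{-1/2})$ under fixed heavy contamination (Theorems 3 and 4).

The difficulty is that an outlier is defined relative to the unknown parameter, so the window has to move with it. For a fixed window one can use the conditional likelihood score (Diks et al., 2011).

Section 2 gives the framework and assumptions. Section 3 contains the main results, and Section 4 treats the normal model. The construction behind the smooth scores is given in the Appendix.

## 2 Robust Bayesian estimation using additive scores

### 2.1 Framework of robustness

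Let $\Omega\subset\mathbb R^d$ be open and connected, and let $f_\theta(x)=f(x;\theta)$ be densities indexed by an open set $\Theta\subset\mathbb R^p$. Let $K\subset\Theta$ be compact and convex, with nonempty interior and smooth boundary. We observe independent $X_1,\dots,X_n$ from
$$g=(1-\varepsilon)f_{\theta_0}+\varepsilon\delta,\qquad 0\le\varepsilon<1,$$
where $\theta_0$ is interior to $K$ and $\delta$ is a probability measure on $\Omega$. Both $\varepsilon$ and $\delta$ are fixed and unknown.

For a score $q_\theta(x)=q(x;\theta)$ and a smooth positive prior density $\pi$ on $K$, the quasi-posterior is
$$\pi_n(\theta)\propto\pi(\theta)\exp\Big\{\sum_{i=1}^nq(X_i;\theta)\Big\}.$$
We write $\tilde\theta_n$ for its mean and $\hat\theta_n$ for a maximizer of the sum. Default priors are restricted to $K$. Some restriction is needed, because a score that is bounded below, such as the $\gamma$-score, turns every improper prior into an improper quasi-posterior.

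The score is *strictly proper* if $E_\theta q_\theta>E_\theta q_{\theta'}$ for distinct $\theta,\theta'\in K$. We use two conditions on the contamination.

- **(C1)** There is a neighbourhood of $\theta_0$ on which $q(x;\cdot)=0$ for $\delta$-almost every $x$.
- **(C2)** The point $\theta_0$ is the unique maximizer of $E_gq_\theta$ on $K$.

Condition (C1) is an exact form of the tail condition of Fujisawa and Eguchi (2008). For a strictly proper score it implies (C2) near $\theta_0$. Thus (C2) only prevents the outliers from supporting a better fit elsewhere. It is verified in Theorem 1(i) and Proposition 2.

### 2.2 Assumptions and previous works

Put $\ell=\log f$. The symbol $\partial$ and the subscripts $i,j,k$ on $\ell$ and $q$ denote derivatives in $\theta$. An unmarked $E$ means $E_\theta$, and $F=E[\partial\ell\,\partial\ell^\top]$ is the Fisher information.

- **(A1)** The function $f$ is positive and real analytic on $\Omega\times\Theta$, the model is identifiable, and $F$ is positive definite.
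- **(A2)** For every compact $K'\subset\Theta$, multi-index $\alpha$ with $|\alpha|\ge0$, and $k\ge0$,
$$\int\sup_{K'}f\,\sup_{K'}|\partial^\alpha\ell|^k\,dx<\infty .$$
- **(A3)** The dimension of the span of $\{\partial^\alpha f_\theta:|\alpha|\le3\}$ does not depend on $\theta$.

We assume (A1) and (A2) throughout, and (A3) from Section 3.2 on. In a full exponential family, the span in (A3) is $f_\theta$ times the polynomials of degree at most three in the sufficient statistic, so (A3) holds. Analyticity is used to extend identities from an open subset of $\Omega$ to all of $\Omega$.

We consider three kinds of default prior. The *reference prior* of a quasi-posterior is the square root of the determinant of the negative Hessian of the expected score (Giummolè et al., 2019). For the likelihood it is Jeffreys' prior. The *moment matching priors* of the likelihood (Ghosh and Liu, 2011) solve
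$$b_\pi:=F^{-1}\Big(\partial_i\log\pi+\tfrac12\sum_{j,k}E[\ell_{ijk}]F^{jk}\Big)_{i=1}^p=0 .$$
Finally, let $\psi(\theta)$ be a smooth scalar parameter with nonvanishing gradient, and put $v=F^{-1}\partial\psi/(\partial\psi^\top F^{-1}\partial\psi)^{1/2}$. Its *probability matching priors* (Peers, 1965; Datta and Mukerjee, 2004) solve
$$\Delta_\pi:=\pi^{-1}\sum_i\partial_i(\pi v_i)=0 .$$

## 3 Main results

### 3.1 An explicit calibrated score

Let $h$ be a positive continuous function such that $f/h$ is bounded on $\Omega\times K$ and every set $\{f_\theta=th\}$ is Lebesgue null. For bounded nonconstant densities we may take $h=1$. Fix $\kappa>0$, and define the water-filling score by
$$q(x;\theta)=\Big(\log\frac{f_\theta(x)}{c(\theta)h(x)}\Big)_+,\qquad\text{where}\quad\int\Big(\frac{f_\theta}{c(\theta)}-h\Big)_+dx=\kappa. \tag{1}$$
As a function of $c$, the integral decreases continuously from $\infty$ to $0$, strictly while it is positive. Hence $c(\theta)$ is well defined. Put
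$$W_\theta=\{q_\theta>0\},\qquad s_\theta=1_{W_\theta}\{\partial\ell-E(\partial\ell\mid W_\theta)\},\qquad J(\theta)=E[s_\theta s_\theta^\top].$$
The matrix $J$ is positive definite by (A1).

For normal location with $h=1$, (1) gives Huber's skipped mean (see Hampel et al., 1986). A constant density level also appears in the improper likelihood of Coretto and Hennig (2016). The point of (1) is that the level depends on $\theta$ through the constraint $\int(e^{q_\theta}-1)h\,dx=\kappa$. This is a constrained version of log-optimal betting (Kelly, 1956), and part (i) below is the corresponding optimality inequality (Bell and Cover, 1980).

**Theorem 1.** *The score (1) has the following properties.*

*(i) Suppose that $g$ has a density which equals $(1-\varepsilon)f_{\theta_0}$ on $W_{\theta_0}$ and is at most $(1-\varepsilon)c(\theta_0)h$ elsewhere. Then $E_g\exp(q_\theta-q_{\theta_0})\le1$ for every $\theta$, and (C2) holds. In particular, $q$ is strictly proper.*

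*(ii) For each $\theta$, we have $\partial q=s_\theta$ almost everywhere, and*
$$E[\partial q]=0,\qquad E[\partial q\,\partial q^\top]=E[\partial q\,\partial\ell^\top]=J .$$

*(iii) Let $\xi$ be a square integrable estimating function that vanishes outside $W_\theta$, with $E\xi=0$ and $M=E[\xi\,\partial\ell^\top]$ invertible. Then $M^{-1}E[\xi\xi^\top]M^{-\top}\ge J^{-1}$.*

*Conversely, let $q\ge0$ be any continuous score with $\partial q$ continuous on $\{q>0\}$. Suppose that the sets $\{x:q>0\}$ are nonempty and the sets $\{\theta:q>0\}$ are connected. Suppose that, for every $\theta$, the function $\xi=1_{\{q>0\}}\partial q$ is unbiased, attains the bound (iii) for its own window, and satisfies $E[\xi\xi^\top]=E[\xi\,\partial\ell^\top]$. Then there are positive functions $c$ and $h$ such that $q=\log\{f/(ch)\}$ on $\{q>0\}$ and $\int(e^{q_\theta}-1)h\,dx$ is constant.*

*Proof.* (i) Put $a=(1-\varepsilon)c(\theta_0)$. On $W_{\theta_0}$ we have $ge^{-q_{\theta_0}}=ah$. Outside it, $ge^{-q_{\theta_0}}\le ah$ and $e^{q_\theta}\ge e^{q_{\theta_0}}$. Therefore
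$$E_ge^{q_\theta-q_{\theta_0}}-1=\int ge^{-q_{\theta_0}}(e^{q_\theta}-e^{q_{\theta_0}})\,dx\le a\int h(e^{q_\theta}-e^{q_{\theta_0}})\,dx=0 .$$
Since $t<e^t-1$ for $t\ne0$, we get $E_g(q_\theta-q_{\theta_0})<0$ unless $q_\theta=q_{\theta_0}$. In that case $f_\theta$ and $f_{\theta_0}$ are proportional on an open set, so $\theta=\theta_0$. The case $\varepsilon=0$, in which the argument applies at every point of $K$, gives strict propriety.

(ii) By dominated convergence, $\int(e^{-t}f_\theta-h)_+dx$ is continuously differentiable in $(\theta,t)$. At $t=\log c(\theta)$, its partial derivatives are $e^{-t}E[1_{W_\theta}\partial\ell]$ and $-e^{-t}P_\theta(W_\theta)$. The implicit function theorem gives $\partial\log c=E(\partial\ell\mid W_\theta)$. Thus $\partial q=s_\theta$ off the null set $\{f_\theta=ch\}$, and the identities follow.

(iii) We have $M=E[\xi s_\theta^\top]$. Hence the difference of the two sides is the covariance matrix of $M^{-1}\xi-J^{-1}s_\theta$.

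For the converse, equality in (iii) gives $\xi=Ns_\theta$ with $N$ invertible. The information identity reads $NJN^\top=NJ$, so $N$ is the identity. Thus $\partial(\ell-q)=E(\partial\ell\mid W_\theta)$ on $\{q>0\}$. The right side is therefore locally a gradient, and equals $\partial\log c$ for some $c$ because $K$ is convex. By connectedness, $\ell-q-\log c$ depends only on $x$ there, and we call it $\log h$. Along any segment in $K$, the function $(e^q-1)h$ is Lipschitz, with derivative given almost everywhere by $f_\theta s_\theta/c$. This has integral zero in $x$, and Fubini's theorem completes the proof. ∎

**Theorem 2.** *For the score (1), assume (C1) and (C2), and put $V_0=\{(1-\varepsilon)J(\theta_0)\}^{-1}$. Then*
$$\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{d}N(0,V_0),\qquad \|\pi_n-N(\hat\theta_n,V_0/n)\|_{TV}\xrightarrow{p}0 .$$
*The negative Hessian of $E_gq_\theta$ at $\theta_0$ is $(1-\varepsilon)J(\theta_0)$. Hence the reference prior is proportional to $\det J(\theta)^{1/2}$, which involves neither $\varepsilon$ nor $\delta$.*

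*Proof.* Near $\theta_0$ the outliers contribute nothing. There the score is Lipschitz in $\theta$, with a Lipschitz constant that is square integrable under $g$. Since $E_\theta s_\theta=0$, dominated convergence gives
$$\partial E_gq_\theta=(1-\varepsilon)\int s_\theta(f_{\theta_0}-f_\theta)\,dx=-\{V_0^{-1}+o(1)\}(\theta-\theta_0).$$
Let $Q_n(t)=\sum_i\{q(X_i;\theta_0+t/\sqrt n)-q(X_i;\theta_0)\}$. The score is differentiable at $\theta_0$ almost surely. Lemma 19.31 of van der Vaart (1998), which linearizes the empirical process of such a Lipschitz class, gives
$$Q_n(t)=t^\top Z_n-\tfrac12t^\top V_0^{-1}t+o_p(1)$$
uniformly on bounded sets. Here $Z_n=n^{-1/2}\sum_is_{\theta_0}(X_i)$ has mean zero and covariance $V_0^{-1}$.

The maximal inequality for Lipschitz classes (ibid., Example 19.7 and Corollary 19.35) gives $E_g\sup_{|t|\le r}|Q_n-E_gQ_n|\le Cr$ when $r/\sqrt n$ is small. Apply Markov's inequality on dyadic shells. For some $c_0,r_0>0$, with probability at least $1-C/r$, we obtain $Q_n(t)\le-c_0|t|^2$ for all $r\le|t|\le r_0\sqrt n$. Condition (C2) and the uniform law of large numbers extend this bound to the rest of $K$, with a smaller $c_0$ and with probability tending to one. Thus the maximizer and the posterior mass are tight on the scale $t$. The quadratic expansion gives both limits. ∎

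Contamination multiplies the Hessian and the variance of the gradient by the same factor $1-\varepsilon$. This is why calibration needs no estimate of $\varepsilon$.

### 3.2 Smooth scores satisfying the Bartlett identities

The score (1) has a kink, so the expansions that define matching priors do not apply to it. We now construct smooth scores.

A *window* is a relatively open set $W\subset\Omega\times K$ whose sections $W_\theta$ are all nonempty. Let $\mathcal S(W)$ be the space of smooth functions on $\Omega\times K$ with compact support in $W$. We call $q\in\mathcal S(W)$ a *Bartlett score with efficiency $e>0$* if it is strictly proper and
$$E_\theta(q_\theta-q_{\theta'})=e\,\mathrm{KL}(f_\theta,f_{\theta'})+O(|\theta'-\theta|^4),\qquad E_\theta\exp(q_{\theta'}-q_\theta)=1+O(|\theta'-\theta|^4).$$
These conditions do not depend on the parametrization. They are equivalent to the following identities on $K$:
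$$E[\partial^\alpha q]=eE[\partial^\alpha\ell]\quad(1\le|\alpha|\le3),\qquad E[q_iq_j]=eF_{ij}, \tag{2}$$
$$E\Big[q_{ijk}+\sum_{\rm cyc}q_{ij}q_k+q_iq_jq_k\Big]=0. \tag{3}$$
Here the sum is over the three cyclic permutations of $(i,j,k)$.

For a parameter $\psi$, put $y=v^\top\partial\ell$ and $D=F^{-1}-\frac12vv^\top$. The matrix $D$ is positive definite, and $\operatorname{tr}(DF)=p-\frac12$. Define
$$\tau_\psi=\frac{E[(\partial\ell^\top D\,\partial\ell)\,y]}{p-1/2},\qquad u_\psi=\tfrac12E\big[(\partial\ell^\top D\,\partial\ell-e^{-1}\partial q^\top D\,\partial q)\,y\big].$$
Theorem 4 will show that the probability matching priors of $\psi$ are unchanged exactly when $u_\psi\equiv0$.

**Theorem 3.** *Assume (A1)–(A3), and fix $\psi$.*

*(i) For every window $W$, the space $\mathcal S(W)$ contains Bartlett scores of every sufficiently small efficiency.*

*(ii) It contains a Bartlett score with $u_\psi\equiv0$ if and only if*
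$$\inf_{x\in W_\theta}y(x;\theta)<\tau_\psi(\theta)<\sup_{x\in W_\theta}y(x;\theta)\qquad\text{for all }\theta\in K. \tag{4}$$

*(iii) For every $e\in(0,1)$, there is a compact $S\subset\Omega$ such that every window containing $S\times K$ supports a Bartlett score with efficiency $e$ and $u_\psi\equiv0$.*

Proposition 2 gives a version of (iii) with moving windows.

For the proof, write $f_{(0)}=f$ and $f_{(a)}=\partial_af$ for $1\le a\le p$. Define the following functions of $\theta$:
$$A(q)=\Big(\int q\,\partial^\alpha f\,dx\Big)_{|\alpha|\le3},\quad B_a(q)=\int\partial q\,\partial q^\top f_{(a)}\,dx,\quad C(q)=\big(E[q_iq_jq_k]\big)_{ijk}.$$
A *weight* is a finite sum of squares of elements of $\mathcal S(W)$ that does not vanish identically on any section. Weights exist by a partition of unity.

Let $\mathcal E_\theta$ be the span of the vectors $(\partial^\alpha f(x;\theta))_{|\alpha|\le3}$, $x\in\Omega$. For a weight $w$, the Gram matrix $G=(\int w\,\partial^\alpha f\,\partial^\beta f\,dx)$ has range $\mathcal E_\theta$ by analyticity. By (A3), $\mathcal E$ is a smooth vector bundle and the pseudoinverse $G^+$ is smooth. The map $A$ takes values in the sections of $\mathcal E$, and has the right inverse
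$$\rho(a)=w\sum_\alpha(G^+a)_\alpha\,\partial^\alpha f. \tag{5}$$

The key step is the following proposition, proved in the Appendix.

**Proposition 1.** *Let $q^0\in\mathcal S(W)$ and let $w$ be a weight. Let $H$ be a smooth field of positive definite matrices on $K$, and let $C^*$ be any smooth field of symmetric 3-tensors. For every $\eta>0$, there is $q\in\mathcal S(W)$ with $\sup|q-q^0|<\eta$ and*
$$A(q)=A(q^0),\qquad B_a(q)=B_a(q^0)+H\int wf_{(a)}\,dx\quad(0\le a\le p),\qquad C(q)=C^*.$$

*Proof of Theorem 3.* **Step 1: reduction.** Suppose that $q^1\in\mathcal S(W)$ and constants $L$, $e>0$, $c_0>0$ satisfy
$$A(q^1)=A(\ell+L),\qquad E_\theta(q^1_\theta-q^1_{\theta'})\ge c_0|\theta-\theta'|^2,\qquad H:=eF-e^2B_0(q^1)>0. \tag{6}$$
Take a weight with $\int wf\,dx=1$, and put $B_a^*=e^2B_a(q^1)+H\int wf_{(a)}\,dx$. Apply Proposition 1 with $q^0=eq^1$ and
$$C^*_{ijk}=-eE[\ell_{ijk}]-\tfrac12\sum_{\rm cyc}(\partial_kB^*_{0,ij}-B^*_{k,ij}).$$

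If $A(r)=0$, a Taylor expansion of $f_\theta$ about $\theta'$ gives $E_\theta r_{\theta'}=O(|\theta-\theta'|^4)$. For $r=q-e(\ell+L)$, this gives the first part of (2). The second part is $B_0^*=eF$. Differentiation gives
$$\partial_kB_{0,ij}(q)-B_{k,ij}(q)=E[q_{ik}q_j+q_iq_{jk}], \tag{7}$$
so our choice of $C^*$ yields (3).

We may apply Proposition 1 in a relatively compact subwindow containing the supports of $q^1$ and $w$. For $r=q-eq^1$, the Taylor bound is then $|E_\theta r_{\theta'}|\le C\eta|\theta-\theta'|^4$. Hence $q$ is strictly proper for small $\eta$, and it is a Bartlett score.

For this score, $u_\psi=0$ is equivalent to $\int wyf\,dx=m$, where
$$m=\frac{eE[(\partial\ell^\top D\,\partial\ell)y]-e^2E[((\partial q^1)^\top D\,\partial q^1)y]}{\operatorname{tr}(DH)}. \tag{8}$$
Such a weight exists whenever (4) holds with $m$ in place of $\tau_\psi$. Indeed, choose normalized weights in the two windows $W\cap\{y<m\}$ and $W\cap\{y>m\}$, and take the appropriate convex combination at each $\theta$.

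**Step 2: arbitrary windows.** For a function $r$ on $\Omega$, let $Tr\in C^4(K)$ be the function $\theta\mapsto E_\theta r$. For every nonempty open $O\subset\Omega$, the closure of $T(C_c^\infty(O))$ contains $T\ell_{\theta'}$. To see this, let a continuous functional $\Lambda$ annihilate $T(C_c^\infty(O))$. The analytic function $x\mapsto\Lambda f(x;\cdot)$ vanishes on $O$, and hence on $\Omega$. By (A2), $\Lambda T\ell_{\theta'}=0$, and the Hahn–Banach theorem applies.

The map $\theta'\mapsto T\ell_{\theta'}$ is continuous. A partition of unity therefore gives $q^2\in\mathcal S(W)$ with $\|T(q^2_{\theta'}-\ell_{\theta'})\|_{C^4}\le\eta$ for all $\theta'$. Put $q^1=q^2-\rho(A(q^2-\ell))$, using a fixed weight in (5). Then $A(q^1)=A(\ell)$, and
$$|E_\theta(q^1_{\theta'}-\ell_{\theta'})|\le C\eta|\theta-\theta'|^4 .$$
On $K$, the Kullback–Leibler divergence is at least a positive multiple of $|\theta-\theta'|^2$. So the first two conditions of (6) hold for small $\eta$, with $L=0$. The third then holds for all small $e$, which proves (i). As $e\to0$, the function (8) tends to $\tau_\psi$ uniformly. By compactness, this proves sufficiency in (ii).

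For necessity, (2) gives $E[\partial q^\top D\,\partial q]=e(p-\frac12)$. Thus $u_\psi=0$ says that $\tau_\psi$ is the mean of $y$ under a continuous density supported in $W_\theta$. Since $y$ is not constant on any open set, (4) follows.

**Step 3: wide windows.** The last argument, applied to $\ell$, shows that (4) holds for $\Omega\times K$. Let $\chi_R\in C_c^\infty(\Omega)$ be cutoffs increasing to one. Define $q^1$ as in Step 2 from $q^2=\chi_R\ell$. By (A2), $T(q^2_{\theta'}-\ell_{\theta'})\to0$ in $C^4$, $A(q^2-\ell)\to0$ in $C^1$, and $B_a(q^1)\to B_a(\ell)$, all uniformly on $K$. For fixed $e<1$, it follows that $H\to e(1-e)F$ and $m\to\tau_\psi$. Step 1 applies for large $R$. Take $S$ to be the projection on $\Omega$ of the support of the resulting score. ∎

### 3.3 Default priors under heavy contamination

**Theorem 4.** *Let $q\in\mathcal S(W)$ be a Bartlett score with efficiency $e$. Suppose that $\delta(W_{\theta_0})=0$ and that (C2) holds. Put $N=n(1-\varepsilon)e$.*

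*(i) The limits of Theorem 2 hold with $eF$ in place of $J$. The reference prior is Jeffreys' prior.*

*(ii) We have $N(\tilde\theta_n-\hat\theta_n)\xrightarrow{p}b_\pi(\theta_0)$.*

*(iii) If $\psi_{n,\alpha}$ is the $\alpha$-quantile of $\psi$ under $\pi_n$, and $z_\alpha=\Phi^{-1}(\alpha)$, then*
$$P_g\{\psi(\theta_0)\le\psi_{n,\alpha}\}=\alpha+N^{-1/2}\phi(z_\alpha)\{\Delta_\pi(\theta_0)+u_\psi(\theta_0)\}+o(n^{-1/2}).$$

When $u_\psi\equiv0$, these are the formulas for an ordinary posterior based on $N$ uncontaminated observations.

*Proof.* Since the support of $q$ is compact in $W$, (C1) holds. Moments of derivatives of $q$ at $\theta_0$ under $g$ are therefore $1-\varepsilon$ times those under $f_{\theta_0}$. Choose linear coordinates with $F(\theta_0)=I$, and write $\theta=\theta_0+t/\sqrt N$. At $\theta_0$, put
$$U=N^{-1/2}\sum_i\partial q(X_i),\qquad V=N^{-1/2}\sum_i\{\partial\partial^\top q(X_i)-E_g\partial\partial^\top q\},$$
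$$a=\partial\log\pi,\qquad\Lambda_{ijk}=E[\ell_{ijk}],\qquad\Gamma_{ij,k}=e^{-1}E[q_{ij}q_k],\qquad T=e^{-1}E[q_1^3].$$
Then $\operatorname{Cov}U=I$ and $\operatorname{Cov}(V_{ij},U_k)=\Gamma_{ij,k}$. The third cumulant of $U_1$ is $N^{-1/2}T$.

All derivatives of $q$ are bounded. By Hoeffding's inequality, outside an event of probability $O(n^{-1})$, the normalized centred sums of the first three derivatives are at most $\log n$. On a small fixed ball about $\theta_0$, the log quasi-likelihood ratio is then at most $|t|\log n-|t|^2/4$. Outside the ball it is at most $-c_0n$, by (C2) and Hoeffding's inequality on a finite net. We may thus restrict attention to $|t|\le\log^2n$.

Write $r_n$ for terms that are $O(n^{-1}\log^Cn)$ outside an event of probability $O(n^{-1})$. Taylor's theorem shows that the posterior density of $t$ is proportional to
$$e^{-|t-U|^2/2}\{1+N^{-1/2}P(t)+r_n\},\qquad P(t)=a^\top t+\tfrac12t^\top Vt+\tfrac16\Lambda[t,t,t].$$
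With $Z$ an independent standard normal vector, the maximizer and the posterior mean are
$$\hat t=U+N^{-1/2}\big(VU+\tfrac12\Lambda[U,U,\cdot]\big)+r_n,\qquad\tilde t=U+N^{-1/2}E_Z\nabla P(U+Z)+r_n .$$
This proves (i). It also gives $\sqrt N(\tilde t-\hat t)_i\to a_i+\frac12\sum_j\Lambda_{ijj}$, which is (ii).

Statement (iii) is invariant under reparametrization. We may therefore choose local coordinates in which $F(\theta_0)=I$ and $\psi$ is an increasing affine function of $\theta_1$. For the Hermite polynomials $\mathrm{He}_m$, we have
$$\operatorname{Cov}\{1(Z_1\le z),\mathrm{He}_m(Z_1)\}=-\phi(z)\mathrm{He}_{m-1}(z).$$
Expanding $P(U+Z)$ in these polynomials gives
$$\pi_n(t_1\le0)=\Phi(-Y_n)+r_n,\qquad Y_n=U_1+N^{-1/2}Q,$$
where, summing over repeated indices,
$$Q=a_1+V_{1j}U_j+\tfrac12\Lambda_{1jk}U_jU_k+\tfrac12\Lambda_{1jj}-\tfrac12U_1(V_{11}+\Lambda_{11k}U_k)+\tfrac16\Lambda_{111}(U_1^2-1).$$

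We use the one-term Edgeworth expansion for U-statistics (Bickel et al., 1986). Let $\xi(X)$ be bounded, standardized and nonlattice, and let $\zeta$ be a bounded symmetric degenerate kernel. Then $n^{-1/2}\sum_i\xi(X_i)+n^{-3/2}\sum_{i<j}\zeta(X_i,X_j)$ has distribution function
$$\Phi(z)-\frac{\phi(z)(z^2-1)}{6\sqrt n}\big\{E_g\xi^3+3E_g[\xi(X_1)\xi(X_2)\zeta(X_1,X_2)]\big\}+o(n^{-1/2}),$$
uniformly in $z$.

Up to $r_n$, the variable $Y_n-N^{-1/2}E_gQ$ has this form. Its linear term is nonlattice, because $q_1(\cdot;\theta_0)$ is continuous and nonconstant on the connected set $\Omega$. Consequently,
$$P_g(Y_n\le z)=\Phi(z)-N^{-1/2}\phi(z)\big\{\tfrac16T(z^2-1)+E^*(Q\mid U_1=z)\big\}+o(n^{-1/2}),$$
where $E^*$ refers to the Gaussian law with the same mean and covariance as $(U,V)$.

Put $\omega_1=\frac12$ and $\omega_j=1$ for $j\ge2$. Since $E^*(V_{ij}\mid U)=\Gamma_{ij,k}U_k$, the expression in braces equals
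$$\tfrac16(z^2-1)(T+3\Gamma_{11,1}+\Lambda_{111})+a_1+\sum_j\omega_j(\Gamma_{1j,j}+\Lambda_{1jj}).$$
The first term vanishes by (3). In our coordinates $D=\operatorname{diag}(\omega_j)$ and $y=\ell_1$. Applying (7) to $q$ and to $\ell$ gives
$$\sum_j\omega_j\Gamma_{1j,j}=\sum_j\omega_jE[\ell_{1j}\ell_j]+u_\psi .$$
For each $j$ we also have $E[\ell_{1j}\ell_j]+\Lambda_{1jj}=-\partial_jF_{1j}$, and $a_1-\sum_j\omega_j\partial_jF_{1j}=\Delta_\pi$. So the expression in braces is $\Delta_\pi+u_\psi$. The coverage event is $\{Y_n\ge-z_\alpha+r_n\}$, and (iii) follows. ∎

## 4 The normal model

### 4.1 Scores, priors and tuning parameters

**Example 1.** Consider $N_d(\mu,\Sigma)$ with $h=1$, and put $z=\Sigma^{-1/2}(x-\mu)$. The score (1) is
$$q=\tfrac12(r^2-|z|^2)_+,\qquad\text{where}\quad|\Sigma|^{1/2}\int_{|z|<r}\{e^{(r^2-|z|^2)/2}-1\}\,dz=\kappa .$$
Thus the rejection radius $r$ depends on $|\Sigma|$. Let $P_k=P(\chi_k^2<r^2)$. By rotational symmetry, the eigenvalues of $F^{-1}J$ are $P_{d+2}$ for location, $P_{d+4}$ for shape, and
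$$e_s=\tfrac12\{(d+2)P_{d+4}-dP_{d+2}^2/P_d\}$$
for overall scale. The reference prior is Jeffreys' prior multiplied by
$$\big\{P_{d+2}^{\,d}\,P_{d+4}^{\,d(d+1)/2-1}\,e_s\big\}^{1/2}.$$
For $d=1$, the efficiencies for $(\mu,\sigma)$ are $(0.971,0.864)$ at $r=3$ and $(0.999,0.991)$ at $r=4$. They are relative to an analyst who knows which observations are outliers. The constant $\kappa$ controls the rejection radius and the efficiency. It does not have to be tuned for coverage.

**Example 2.** Consider $N(\mu,\sigma^2)$ with the window $|x-\mu|<r\sigma$. Every Bartlett score has reference prior $\sigma^{-2}$ and moment matching prior $\sigma^{-7/2}$. The classical probability matching prior $\sigma^{-1}$ can be retained for $\psi=\mu$ at every $r>0$, since $y=z$ and $\tau_\psi=0$. For $\psi=\sigma$, condition (4) becomes
$$r^2>\frac{E[z^2\{z^2+(z^2-1)^2/4\}]}{3/2}=\frac{11}{3}.$$

### 4.2 Contamination ratios up to one half

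We finally verify (C1) and (C2) for arbitrary distant outliers, including point masses. The radius below does not depend on the range of $\mu$. When that range is large, no fixed trimming region has this property.

**Proposition 2.** *Consider $N_d(\mu,\Sigma)$, and let $\Xi$ be a compact convex set of positive definite matrices. Fix $e\in(0,1)$ and $\varepsilon_0<1/2$. There is $R$ such that, for every $K\subset\mathbb R^d\times\Xi$ and every $\psi$, the following two scores exist and vanish for $|x-\mu|\ge R$:*

- *a water-filling score with $J\ge eF$;*
- *a Bartlett score with efficiency $e$ and $u_\psi\equiv0$.*

*Both satisfy (C1) and (C2) whenever $\varepsilon\le\varepsilon_0$ and $\delta\{|x-\mu_0|<2R\}=0$.*

*Proof.* Take $L$ large. For the water-filling score, let $\kappa=\exp(L)$. Then $\kappa c(\theta)=\int(f_\theta-c)_+dx$ is at most one and tends to one uniformly as $L\to\infty$. Example 1 gives $J\ge eF$ for large $L$. Moreover,
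$$q\le(\ell+L)_++1\le L+C,\qquad E_\theta q_\theta\ge L-C, \tag{9}$$
where $C$ depends only on $d$ and $\Xi$. Choose $R_1$ such that $E_{\theta_0}(\ell_\theta+L)_+\le1$ whenever $|\mu-\mu_0|\ge R_1$.

For the Bartlett score, let $\chi$ be a cutoff supported in the open unit ball and equal to one near zero. Put
$$q^2=\chi\{(x-\mu)/R\}(\ell+L),\qquad q^1=q^2-\rho\{A(q^2-\ell-L)\},$$
with weight $\chi(x-\mu)^2$ in (5). These functions depend only on $(x-\mu,\Sigma)$. As $R\to\infty$, the limits in Step 3 of the proof of Theorem 3 therefore hold uniformly in $\mu$, with the $C^4$ limit taken over $|\mu-\mu'|\le R_1$. For large $R$, the function $q^1$ satisfies (9), and satisfies (6) for $|\mu-\mu'|\le R_1$. Condition (4) holds with (8) in place of $\tau_\psi$, uniformly in $\psi$, because $(v,\Sigma)$ ranges over a compact set.

Let $R\ge R_1$ also bound the water-filling windows, and let $q$ denote either the water-filling score or $q^1$. If $|\mu-\mu_0|\le R_1$, the outliers contribute zero, and $E_gq_\theta<E_gq_{\theta_0}$ for $\theta\ne\theta_0$. Otherwise (9) gives
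$$E_gq_\theta\le2+\varepsilon_0(L+C)<(1-\varepsilon_0)(L-C)-1\le E_gq_{\theta_0}-1,$$
provided that $L$ was chosen large enough. This proves (C1) and (C2). With $\varepsilon=0$, it also gives (6) on all of $K$. Step 1 of the proof of Theorem 3, with $\eta$ small, now gives a Bartlett score that preserves these strict inequalities. ∎

## 5 Concluding remarks

Under (C1) and (C2), a quasi-posterior with a fixed additive score can reject heavy contamination completely and remain calibrated. The water-filling score does this explicitly, at the efficiency bound for its window. Bartlett scores also preserve the classical default priors, subject to (4) for probability matching.

Several limitations remain. The parameter set is compact, and $\kappa$ carries a unit of volume, so the water-filling score is not scale equivariant. We have not proved higher-order matching for that score. Bartlett scores come from an existence proof and depend on the model, on $K$ and on $\psi$. They spend some information on oscillations that act like a randomization. Their numerical construction, and matching beyond order $n^{-1/2}$, are open problems.

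## References

Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. *Biometrika* 85, 549–559.

Bell, R. M. and Cover, T. M. (1980). Competitive optimality of logarithmic investment. *Math. Oper. Res.* 5, 161–166.

Bickel, P. J., Götze, F. and van Zwet, W. R. (1986). The Edgeworth expansion for U-statistics of degree two. *Ann. Statist.* 14, 1463–1484.

Bissiri, P. G., Holmes, C. C. and Walker, S. G. (2016). A general framework for updating belief distributions. *J. R. Stat. Soc. B* 78, 1103–1130.

Coretto, P. and Hennig, C. (2016). Robust improper maximum likelihood: tuning, computation, and a comparison with other methods for robust Gaussian clustering. *J. Amer. Statist. Assoc.* 111, 1648–1659.

Datta, G. S. and Mukerjee, R. (2004). *Probability Matching Priors: Higher Order Asymptotics*. Springer.

Diks, C., Panchenko, V. and van Dijk, D. (2011). Likelihood-based scoring rules for comparing density forecasts in tails. *J. Econometrics* 163, 215–230.

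Frazier, D. T., Drovandi, C. and Kohn, R. (2023). Calibrated generalized Bayesian inference. arXiv:2311.15485.

Fujisawa, H. and Eguchi, S. (2008). Robust parameter estimation with a small bias against heavy contamination. *J. Multivariate Anal.* 99, 2053–2081.

Fujisawa, M., Adachi, M. and Matsubara, T. (2026). Generalised robust Bayes for joint inference of model and contamination. arXiv:2607.25665.

Ghosh, A. and Basu, A. (2016). Robust Bayes estimation using the density power divergence. *Ann. Inst. Statist. Math.* 68, 413–437.

Ghosh, M. and Liu, R. (2011). Moment matching priors. *Sankhyā A* 73, 185–201.

Giummolè, F., Mameli, V., Ruli, E. and Ventura, L. (2019). Objective Bayesian inference with proper scoring rules. *Test* 28, 728–755.

Gromov, M. (1986). *Partial Differential Relations*. Springer.

Hamilton, R. S. (1982). The inverse function theorem of Nash and Moser. *Bull. Amer. Math. Soc.* 7, 65–222.

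Hampel, F. R., Ronchetti, E. M., Rousseeuw, P. J. and Stahel, W. A. (1986). *Robust Statistics: The Approach Based on Influence Functions*. Wiley.

Hooker, G. and Vidyashankar, A. N. (2014). Bayesian model robustness via disparities. *Test* 23, 556–584.

Kelly, J. L. (1956). A new interpretation of information rate. *Bell System Tech. J.* 35, 917–926.

Lê, H. V. (2005). Statistical manifolds are statistical models. *J. Geom.* 84, 83–93.

Müller, U. K. (2013). Risk of Bayesian inference in misspecified models, and the sandwich covariance matrix. *Econometrica* 81, 1805–1849.

Nakagawa, T. and Hashimoto, S. (2020). Robust Bayesian inference via γ-divergence. *Comm. Statist. Theory Methods* 49, 343–360.

Nakagawa, T. and Hashimoto, S. (2021). On default priors for robust Bayesian estimation with divergences. *Entropy* 23, 29. arXiv:2004.13991.

Nash, J. (1956). The imbedding problem for Riemannian manifolds. *Ann. of Math.* 63, 20–63.

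Peers, H. W. (1965). On confidence points and Bayesian probability points in the case of several parameters. *J. R. Stat. Soc. B* 27, 9–16.

Roy, S., Basu, S., Ghosh, A. and Basu, A. (2026). Universally optimal robustness-efficiency tradeoffs for a general class of minimum divergence estimators. arXiv:2607.04343.

Syring, N. and Martin, R. (2019). Calibrating general posterior credible regions. *Biometrika* 106, 479–486.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Ventura, L., Cabras, S. and Racugno, W. (2010). Default prior distributions from quasi- and quasi-profile likelihoods. *J. Statist. Plann. Inference* 140, 2937–2942.

## Appendix: Proof of Proposition 1

We follow the plan of Nash (1956). Oscillations solve the equations approximately, and a nondegenerate component absorbs the error exactly. See Gromov (1986, §2.3) for the general method, and Lê (2005) for the simultaneous realization of a metric and a cubic tensor.

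Write $\mathcal N=(A,B_0,\dots,B_p,C)$. This map is additive over functions with disjoint supports.

### A.1 Exact correction

We use the following case of the Nash–Moser theorem (Hamilton, 1982, Part III, Theorem 1.1.3). Let $\mathcal P$ be a smooth nonlinear differential operator between spaces of smooth vector-valued functions on $K$. Suppose that, for $z$ in a $C^2$-neighbourhood $\mathcal U$ of zero, its derivative has a right inverse given by multiplication by a matrix depending smoothly on $\theta$ and the 2-jet of $z$. Then $\mathcal P(\mathcal U)$ contains a $C^\infty$-neighbourhood of $\mathcal P(0)$. The bundle $\mathcal E$ is trivial because $K$ is convex, so its sections are covered by this statement.

**Lemma A.1.** *For every window $W'$, there is $\varphi\in\mathcal S(W')$ with the following property. For all $t,\eta>0$, the set*
$$\{\mathcal N(q):q\in\mathcal S(W'),\ \sup|q-t\varphi|<\eta\}$$
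*contains a $C^\infty$-neighbourhood of $\mathcal N(t\varphi)$, among data whose first component is a section of $\mathcal E$ and whose other components are symmetric tensors.*

*Proof.* Write $\langle\cdot,\cdot\rangle$ for the Lebesgue inner product in $x$. The derivatives of $B_a$ and $C$ at $q$ in a direction $r$ are
$$\dot B_{a,ij}=\partial_i\langle r,q_jf_{(a)}\rangle+\partial_j\langle r,q_if_{(a)}\rangle-\langle r,\partial_i(q_jf_{(a)})+\partial_j(q_if_{(a)})\rangle,$$
$$\dot C_{ijk}=\sum_{\rm cyc}\partial_i\langle r,q_jq_kf\rangle-\Big\langle r,\sum_{\rm cyc}\partial_i(q_jq_kf)\Big\rangle .$$
Let $\mathcal L(q)$ be the list of functions in the four groups
$$q_if_{(a)},\qquad q_iq_jf,\qquad\partial_i(q_jf_{(a)})+\partial_j(q_if_{(a)}),\qquad\sum_{\rm cyc}\partial_i(q_jq_kf), \tag{A.1}$$
with $0\le a\le p$ and $i\le j\le k$. If $r$ is orthogonal to the first two groups for every $\theta$, the linearized equations become algebraic. We construct $\varphi$ so that they can be solved.

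Choose $\chi\in\mathcal S(W')$, with $\chi\ge0$, that equals one on finitely many products of a ball and a relatively open subset of $K$. Choose these so that the second factors cover $K$. Let $p_1,\dots,p_M$ be the monomials of degrees one and two in $\theta$. Let $\beta:\mathbb R\to\mathbb R^M$ be smooth and periodic, and equal to each point of $\{-1,0,1\}^M$ on some interval. Take its period smaller than the radii of the balls. Put
$$\varphi(x;\theta)=\chi(x;\theta)\sum_{l=1}^M\beta_l(x_1)p_l(\theta).$$

Fix $\theta$. Suppose that a linear combination of $\mathcal L(\varphi)$ and the functions $\partial^\alpha f$, $|\alpha|\le3$, vanishes on $\{\chi>0\}$. For each $b\in\{-1,0,1\}^M$, there is an open set of $x$ on which $\varphi=\sum_lb_lp_l$ near $\theta$. There the derivatives $\varphi_i=Y_i$ and $\varphi_{ij}=Y_{ij}$ do not depend on $x$. By analyticity, the relation with these values of $Y$ holds on all of $\Omega$.

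The map $b\mapsto Y$ is a linear bijection, and the relation has degree at most two in $b$. It therefore holds identically in $Y$. The monomials $Y_{ij}Y_k$ show that the coefficients of the fourth group in (A.1) vanish. The monomials $Y_{ij}$ then remove the third group, because $f_{(0)},\dots,f_{(p)}$ are linearly independent. Finally, $Y_iY_j$ and $Y_i$ remove the second and first groups.

Thus $\mathcal L(\varphi)$ is linearly independent modulo the $\partial^\alpha f$ on $\{\chi>0\}$. Each function in (A.1) is homogeneous in $q$, so the same holds for $\mathcal L(t\varphi)$.

Let $r^1,r^2,\dots$ be the products of $\chi$ with the members of $\mathcal L(t\varphi)$ and with the $\partial^\alpha f$. Put
$$q^z=t\varphi+\sum_lz_l(\theta)r^l,\qquad\mathcal P(z)=\mathcal N(q^z).$$
Then $\mathcal P$ is a polynomial differential operator of first order with smooth coefficients. For $r=\sum_l\dot z_lr^l$, consider the linear map
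$$\dot z(\theta)\mapsto\big(A(r),\langle r,\mathcal L(q^z)\rangle\big)\in\mathcal E_\theta\oplus\mathbb R^{\#\mathcal L}.$$
At $z=0$ it is given by a Gram matrix with weight $\chi$, and it is onto by the independence just proved. It remains onto, uniformly on $K$, when $z$ is small in $C^2$.

Now prescribe $A(r)$, set the inner products with the first two groups to zero, and set those with the last two groups to $-\dot B$ and $-\dot C$. The solution of least norm gives a right inverse of the required form. The Nash–Moser theorem, applied on a sufficiently small $\mathcal U$, proves the lemma. ∎

### A.2 Approximation by oscillations

**Lemma A.2.** *Let $q\in\mathcal S(W)$ and let $w$ be a weight. Let $H(x;\theta)$ be smooth and positive definite on the support of $w$, and let $C^*$ be a smooth field of symmetric 3-tensors. There are smooth functions $r^{(m)}$, supported in the support of $w$, such that $\sup|r^{(m)}|\to0$ and*
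$$\mathcal N(q+r^{(m)})\to\Big(A(q),\ \Big(B_a(q)+\int wHf_{(a)}\,dx\Big)_a,\ C^*\Big)\qquad\text{in }C^\infty(K).$$

*Proof.* Near any positive definite matrix, every symmetric matrix is a combination of finitely many fixed rank-one matrices $\nu\nu^\top$, with positive smooth coefficients. A partition of unity by squares therefore gives
$$wH=\sum_{s\in I_2}b_s^2\,\nu_s\nu_s^\top,$$
with constant vectors $\nu_s$ and smooth functions $b_s$ supported in the support of $w$.

The cubes $\nu^{\otimes3}$ span the symmetric 3-tensors, and they change sign with $\nu$. Using both signs, we can write
$$C^*_{ijk}-E\Big[q_iq_jq_k+\sum_{\rm cyc}q_i\,wH_{jk}\Big]=\sum_{s\in I_3}c_s(\theta)(\nu_s^{\otimes3})_{ijk},$$
with smooth $c_s>0$. For $s\in I_3$, put $b_s=w\{c_s/E[w^3]\}^{1/3}$.

Choose smooth $2\pi$-periodic functions $G_s$ as follows. For $s\in I_2$, take $G_s=\sqrt2\sin$, so that $G_s'$ has second moment one and third moment zero over a period. For $s\in I_3$, let $G_s'$ have third moment one and second moment at most $\eta$. A tall narrow bump, centred and rescaled, has this property. Put
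$$r=\lambda^{-1}\sum_sb_s(x;\theta)\,G_s(\lambda\nu_s^\top\theta+u_s).$$

First average $\mathcal N(q+r)$ over independent uniform phases $u_s$. The averaging removes the terms $\lambda\nu_s^\top\theta$, so the result is a polynomial in $\lambda^{-1}$ with smooth coefficients. Its constant term is obtained by replacing $r$ by zero and $\partial r$ by $\sum_sb_s\nu_sG_s'(u_s)$. These summands are independent and centred. Hence the constant term equals the required limit up to $O(\eta)$ in every $C^k$ norm.

Next remove the averaging. Set $u_s=m\vartheta_sx_1$, where the numbers $\vartheta_s$ are rationally independent. For fixed $\eta$ and $\lambda$, expand each integrand of $\mathcal N$, and each of its $\theta$-derivatives, in a Fourier series in $u$. The series converge absolutely and uniformly. By the Riemann–Lebesgue lemma, the $x$-integral of each nonconstant mode tends to zero as $m\to\infty$, uniformly on $K$. Thus $\mathcal N(q+r)$ converges to its phase average in $C^\infty(K)$.

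Choosing $\eta$ small, then $\lambda$ large, and then $m$ large gives the required sequence. ∎

### A.3 Completion of the proof

Let $S$ be the union of the supports of $q^0$ and $w$. Each section of $S$ is compact and each $W_\theta$ is open, so $W'=W\setminus S$ is a window. Take $\varphi$ from Lemma A.1. Put $q^t=q^0-t\rho(A(\varphi))$, using $w$ in (5). Then $q^t$ is supported in $S$, and $A(q^t)+A(t\varphi)=A(q^0)$.

The matrix $(\int wf_{(a)}f_{(b)}\,dx)_{a,b}$ is invertible. Hence there are smooth symmetric matrices $M_b(\theta)=O(t)$ such that $H_t=H+\sum_bM_bf_{(b)}$ satisfies
$$B_a(q^t)+\int wH_tf_{(a)}\,dx+B_a(t\varphi)=B_a(q^0)+H\int wf_{(a)}\,dx,\qquad0\le a\le p.$$
Fix $t>0$ so small that $H_t$ is positive definite on $S$ and $\sup|q^t+t\varphi-q^0|<\eta/3$.

Let $\mathcal N^*$ denote the values prescribed in Proposition 1. Apply Lemma A.2 to $q^t$, $H_t$ and $C^*-C(t\varphi)$. It gives functions $r^{(m)}$ supported in $S$, with $\sup|r^{(m)}|\to0$, such that
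$$\mathcal N^*-\mathcal N(q^t+r^{(m)})\to\mathcal N(t\varphi)\qquad\text{in }C^\infty(K).$$
For large $m$, Lemma A.1 shows that the left side equals $\mathcal N(q')$ for some $q'\in\mathcal S(W')$ with $\sup|q'-t\varphi|<\eta/3$. The supports of $q'$ and $q^t+r^{(m)}$ are disjoint. Therefore $q=q^t+r^{(m)}+q'$ satisfies $\mathcal N(q)=\mathcal N^*$ and $\sup|q-q^0|<\eta$. ∎
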